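# The Worst-Case Weighted Gain of Exponentially Stable Sector-Bounded Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear plant in feedback with a sector-bounded nonlinearity, weighted input-output stability implies exponential stability. We determine how far this implication can be reversed for memoryless, time-invariant nonlinearities. The plant is a stable, strictly proper, scalar rational transfer function, applied in discrete time to each coordinate of a vector signal. Suppose that the nonlinearity is $L$-Lipschitz and that unforced trajectories decay like $c\sigma^k$, where $\sigma$ exceeds the moduli of the plant's poles. Suppose also that the weighted small-gain condition fails strictly at a weight $\rho\in(\sigma,1]$. For every such plant, the worst weighted gain $\gamma$ over all signal dimensions satisfies
$$\log\gamma\sim\frac{\log c\,\log L}{\nu\log(\rho/\sigma)}\qquad\text{as }c,L\to\infty,$$
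where $\nu$ counts the zeros of the plant at $0$ and $\infty$. Dimension $O(\log c)$ suffices. We also show that, in dimension three, no concave modulus of continuity weaker than Lipschitz guarantees a finite gain for any such plant.

## 1 Introduction

The subject of this paper is the loop
$$e_1=u_1+y_2,\qquad y_2=\Phi e_2,\qquad e_2=u_2+y_1,\qquad y_1=Ge_1, \tag{1}$$
in which $G$ is linear and $\Phi$ is sector-bounded. We ask how large the gain from $u$ to $y$ can be when the unforced loop is known to be exponentially stable.

Cyrus and Lessard [1, §4] give a condition on $G$ for *weighted stability*, meaning finite gain in the norm with weights $\rho^{-k}$, uniformly over a sector. Weighted stability implies exponential stability with rate $\rho$ [3, Prop. 5]. They point out that the converse fails for $G=0$, and that converse results usually assume a property such as Lipschitz continuity.

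This suggests a way to improve on their condition. If $G$ violates it, one could prove exponential stability of a particular loop by other means and then deduce a gain bound. We quantify what this approach can deliver.

**Main contribution.** We treat strictly proper scalar plants acting coordinatewise, with poles inside the assumed decay rate, and memoryless time-invariant nonlinearities. For every such plant that strictly violates the condition of [1], Theorem 1 gives upper and lower bounds on the worst gain. Their logarithms agree to leading order when the overshoot and the Lipschitz constant are large. With those two constants fixed and large enough, the gain can be exponential in the reciprocal of the gap between the weight and the decay rate. For linear $\Phi$, it is at most proportional to that reciprocal.

Section 3 derives a lower bound for converse Lyapunov functions and gives a scalar loop with the same blow-up. Section 4 shows that the Lipschitz assumption cannot be replaced by a weaker modulus of continuity. There, a single nonlinearity on $\mathbb R^3$ serves for all plants at once.

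**Related work.** The framework of [1] is extended in [2], and exponential rates under integral quadratic constraints are studied in [3, 4, 5]. These works certify whole classes of uncertainties. They do not start from the decay of one given loop.

It is classical that exponentially stable, globally Lipschitz systems have finite gain [6], [7, Thms. 4.14 and 5.1]. The usual proof gives a constant that is exponential in the decay time. Our upper bound uses the same comparison of forced and unforced trajectories, but also runs it backward in time. This improves the exponent when $G(0)=0$. The main new ingredient is the matching lower bound for each plant, for which we know of no precedent.

Sontag and Krichman [8] and Teel and Hespanha [9] constructed particular stable systems that small decaying inputs destabilize. The systems in [9] are globally exponentially stable, and they are the closest predecessors of Section 4. Recent converse Lyapunov results concern exact rates [10] and polynomial degree [11]. Our use of planar signals to realize a complex gain comes from the theory of stability radii [12].

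## 2 Main result

**Plants.** Let
$$G(z)=C(zI-A)^{-1}B=\sum_{l\ge1}g_lz^{-l}$$
be a nonzero real scalar transfer function, with a minimal realization of order $n$. Write $\operatorname{spr}(A)$ for the spectral radius. Let $d\ge1$ be the relative degree, and let $d_0$ be the order of the zero of $G$ at $z=0$, with $d_0=0$ if there is none. Set
$$\nu:=d+d_0.$$

Signals are row vectors in $\mathbb R^m$, the state lies in $\mathbb R^{n\times m}$, and $|\cdot|$ is the Euclidean or Frobenius norm. The system $\Phi$ applies a map $\phi:\mathbb R^m\to\mathbb R^m$ at each time. Thus (1) is well-posed and reads
$$x[k+1]=Ax[k]+B\big(\phi(Cx[k]+u_2[k])+u_1[k]\big).$$

**Weighted gain.** For $\rho\in(0,1]$, put $\|u\|_{\rho,T}^2:=\sum_{k=0}^T\rho^{-2k}|u[k]|^2$, and omit $T$ when $T=\infty$. Let $\gamma_\rho(\phi)\in[0,\infty]$ be the least $\gamma$ such that
$$\|y\|_{\rho,T}\le\gamma\|u\|_{\rho,T}\qquad\text{for all $u$ and $T$, when }x[0]=0.$$
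By causality, it is equivalent to require this only for $T=\infty$.

We use the normalized sector $|\phi(\xi)|\le|\xi|$, which is $M=\operatorname{diag}(1,-1)$ in the notation of [1]. For $\rho>\operatorname{spr}(A)$, the condition of [1, §4] becomes
$$\|G\|_\rho:=\max_{|z|=\rho}|G(z)|<1. \tag{2}$$
When (2) holds, the small-gain theorem bounds $\gamma_\rho(\phi)$ uniformly over the sector.

**Admissible nonlinearities.** We call $\phi$ ***$(\sigma,c,L)$-admissible*** if it lies in the sector, is $L$-Lipschitz, and every trajectory with $u=0$ satisfies
$$|x[k]|\le c\,\sigma^k|x[0]|\qquad\text{for all }k\ge0.$$

> **Theorem 1 (Main result).** Suppose $\operatorname{spr}(A)<\alpha<\rho\le1$ and $\|G\|_\rho>1$. There is a constant $K>1$, depending only on $(A,B,C)$, $\alpha$ and $\rho$, such that the following hold for all $\sigma\in[\alpha,\rho)$ and all $c,L\ge K$.
>
> (i) In every dimension $m$, every $(\sigma,c,L)$-admissible $\phi$ satisfies
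> $$\log\gamma_\rho(\phi)\le\frac{\log(Kc)\,\log(KL)}{\nu\log(\rho/\sigma)}. \tag{3}$$
>
> (ii) In some dimension $m\le K\log c$, there is a $(\sigma,c,L)$-admissible $\phi$, smooth away from the origin, with
> $$\log\gamma_\rho(\phi)\ge\frac{\log(c/K)\,\log(L/K)}{\nu\log(\rho/\sigma)}. \tag{4}$$
> Inputs with $u_2=0$ suffice for (4). If $\rho=1$, one can take $m\le K$.

*Proof.* The proof is in Appendix A. ∎

**Remark 2.** The two bounds are asymptotically equal as $c,L\to\infty$, uniformly in $\sigma\in[\alpha,\rho)$. The leading term depends on the plant only through $\nu$. In particular, it does not depend on the amount by which (2) is violated.

The nonlinearity in (ii) is supported on small balls along a trajectory of rate $\rho$, and it supplies slightly less than that trajectory needs. A very small input makes up the deficit. The work lies in showing that no unforced trajectory can profit from the balls for long, whatever the order in which it visits them.

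## 3 Specializing the main result

### 3.1 Small rate gaps and Lyapunov functions

Fix $c,L\ge2K$ in Theorem 1 and let $\sigma\uparrow\rho$. The dimension stays bounded, and the worst gain is $\exp(\Theta(1/(\rho-\sigma)))$. For a linear admissible $\phi$, summing a geometric series gives a gain of only $O(c/(\rho-\sigma))$. The choice $\rho=1$ gives these statements for the ordinary $\ell_2$ gain.

For $\sigma'>\sigma$, the standard converse Lyapunov function $V(x[0])=\sup_k(\sigma')^{-k}|x[k]|$ is Lipschitz, but its Lipschitz constant can be exponentially large. No other choice of $V$ avoids this.

**Corollary 3 (Lyapunov functions).** In the setting of Theorem 1, let $\phi$ be the map constructed for (ii), and let $\Gamma$ be the exponential of the right side of (4). Let $0\le\sigma'<\rho$, and suppose that
$$V(x)\ge|x|\quad\text{and}\quad V(Ax+B\phi(Cx))\le\sigma'V(x)\qquad\text{for all }x.$$
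Then
$$\operatorname{Lip}(V)\ge\frac{(\rho-\sigma')\,\Gamma}{\sqrt2\,|B|\,|C|}.$$

The proof is at the end of Appendix A.

### 3.2 A single scalar loop

In Theorem 1, the signals are vectors and $\phi$ depends on $\rho$. For the unit delay, one scalar nonlinearity shows the blow-up, and the constant can be computed. The mechanism resembles the logarithmic passage times known for piecewise linear circle maps [13].

**Proposition 4 (Unit delay).** Let $G(z)=1/z$, $m=1$, $\sigma\in(0,1)$, $c=1/\sigma$ and $L\ge1$. Let $\phi$ be the odd function with
$$\phi(\xi)=\min\{\sigma^{i+1}+L(\xi-\sigma^i),\ \sigma^i\}\qquad\text{for }\sigma^i\le\xi\le\sigma^{i-1},\ i\in\mathbb Z.$$
Then $\phi$ is nondecreasing and $(\sigma,c,L)$-admissible, and
$$\lim_{\rho\downarrow\sigma}\ \log(\rho/\sigma)\,\log\gamma_\rho(\phi)=\log c\,\log(L/\sigma).$$

The proof is in Appendix B.

## 4 Result without Lipschitz continuity

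If the Lipschitz assumption is weakened, exponential stability permits no relaxation of (2) at all.

**Theorem 5 (Weaker moduli).** Let $\omega:[0,\infty)\to[0,\infty)$ be increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a map $\phi:\mathbb R^3\to\mathbb R^3$, smooth away from the origin, with
$$|\phi(\xi)|\le|\xi|,\qquad|\phi(\xi)-\phi(\xi')|\le\omega(|\xi-\xi'|),$$
such that the following hold for every plant as in Section 2 with $\operatorname{spr}(A)<1$.

(i) For every $\sigma\in(\operatorname{spr}(A),1)$, there is a $c$ such that all unforced trajectories satisfy $|x[k]|\le c\sigma^k|x[0]|$.

(ii) For every $\rho\in(\operatorname{spr}(A),1]$, we have $\gamma_\rho(\phi)<\infty$ if and only if (2) holds.

The proof is in Appendix C. Table 1 collects the three regimes.

**Table 1.** Worst weighted gain of an exponentially stable loop, under the plant assumptions of Theorem 1.

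| Regularity of $\phi$ | Worst gain |
|---|---|
| Linear | $O(c/(\rho-\sigma))$ |
| $L$-Lipschitz, any dimension, $c,L\to\infty$ | $\exp\Big((1+o(1))\dfrac{\log c\,\log L}{\nu\log(\rho/\sigma)}\Big)$ |
| Modulus $\omega$ as in Theorem 5, $m=3$, $c$ large enough | $\infty$ |

## 5 Conclusion

For the plants considered here, we found the leading term of the logarithm of the best gain bound that follows from exponential stability and Lipschitz continuity. Weaker moduli of continuity give no bound beyond the condition of [1]. Theorem 1 does not cover the boundary case $\|G\|_\rho=1$, and it does not determine the worst gain for a general plant with scalar signals.

## A Proof of Theorem 1

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $(A,B,C)$, $\alpha$ and $\rho$. The letter $\kappa$ denotes such a constant and may change from line to line. Put $\varepsilon:=\log(\rho/\sigma)$, so that $\varepsilon=O(1)$.

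### Upper bound

Compare a forced trajectory $x$ with an unforced trajectory $\tilde x$, on an interval where $|u|\le U$.

For $0\le i<d$ we have $y_1[k+i]=CA^ix[k]$, regardless of the inputs. Hence, during these $d$ steps, the two plant inputs differ by at most $\kappa L(|x[k]-\tilde x[k]|+U)$. Therefore
$$|x[k+i]-\tilde x[k+i]|\le\kappa L\big(|x[k]-\tilde x[k]|+U\big) \tag{5}$$
for $0\le i\le d$.

Suppose $d_0\ge1$. Then $A$ is invertible by minimality, and $CA^{-i}B=0$ for $1\le i\le d_0$. The unforced state map therefore has the inverse
$$x\mapsto A^{-1}\big(x-B\phi(CA^{-1}x)\big),$$
so unforced trajectories extend backward. Moreover, every trajectory satisfies $y_1[k-i]=CA^{-i}x[k]$ for $1\le i\le d_0$. The same argument then gives (5) for $-d_0\le i\le0$.

Let $J=\lceil\log(2c)/(\nu\varepsilon)\rceil$ and $N=\nu J$, so that $c\sigma^N\le\rho^N/2$. On the block $[jN,(j+1)N]$, let $\tilde x$ agree with $x$ at time $jN+d_0J$. Put $U_j=\max_{0\le i<N}|u[jN+i]|$. Iterating (5) $J$ times in each direction gives $|x-\tilde x|\le(\kappa L)^JU_j$ throughout the block. Applying admissibility to $\tilde x$ yields
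$$|x[jN+i]|\le c\sigma^i|x[jN]|+2c(\kappa L)^JU_j,\qquad0\le i\le N. \tag{6}$$

Set $X_j=\rho^{-jN}|x[jN]|$, $W_j=\rho^{-jN}U_j$ and $F=2c(\kappa L)^J\rho^{-N}$. Then
$$X_0=0,\qquad X_{j+1}\le\tfrac12X_j+FW_j,\qquad\|W\|_{\ell_2}\le\|u\|_\rho.$$
Thus $\|X\|_{\ell_2}\le2F\|u\|_\rho$, and (6) gives $\|x\|_\rho\le3c\sqrt N\,F\|u\|_\rho$.

Since $y_1=Cx$ and $|y_2|\le|y_1|+|u_2|$, we obtain $\gamma_\rho(\phi)\le c^2(\kappa L)^J$. Hence
$$\nu\varepsilon\log\gamma_\rho(\phi)\le2\nu\varepsilon\log c+\big(\log(2c)+\nu\varepsilon\big)\log(\kappa L),$$
which implies (3) for large $K$.

### Lower bound

Let $q=\gcd\{l:g_l\ne0\}$. Let $S$ be the finite set of lags at which $|g_l|$ exceeds a positive threshold, chosen so small that $\gcd S=q$. Put $\ell=\max S$. We first show that regrouping the impulse response can reproduce its large terms only by permuting them.

**Lemma 6.** There are an integer $P\ge\ell$ and a number $\Delta>0$ with the following property. If $Z_1,\dots,Z_P$ are disjoint sets of positive integers with
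$$\sum_{l\in Z_j}|g_l|\ge|g_j|-\frac{\Delta}{2P}\qquad(1\le j\le P), \tag{7}$$
then there is a permutation $\pi$ of $S$ such that $l\in Z_{\pi(l)}$ for all $l\in S$.

*Proof.* Choose $\Delta$ smaller than every gap between distinct members of the finite set
$$\{|g_l|:l\in S\}\cup\{\max_{l\notin S}|g_l|\}.$$
In particular, $\Delta<|g_l|$ for $l\in S$. Choose $P\ge\ell$ with $\sum_{l>P}|g_l|\le\Delta/2$.

Give each integer $l$ the mass $|g_l|$. By (7), the mass outside all the $Z_j$ is at most $\Delta$, and each $Z_j$ has mass at most $|g_j|+\Delta$. So each $l\in S$ lies in some $Z_{\pi(l)}$, with $|g_{\pi(l)}|\ge|g_l|-\Delta$. By the choice of $\Delta$, this forces $\pi(l)\in S$ and $|g_{\pi(l)}|\ge|g_l|$.

A set $Z_j$ that contains an element of mass $|g_j|$ has no room for a second element of $S$. Thus $\pi$ permutes the elements of largest mass and sends no other element of $S$ to them. Repeating this for each smaller mass proves the lemma. ∎

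Fix $\beta\in(\operatorname{spr}(A),\alpha)$. Then $\|A^k\|\lesssim\beta^k$ and $\sum_l|g_l|\beta^{-l}<\infty$.

**Step 1: The nonlinearity.** Fix $g_*$ and $\tau\in(0,1]$ with $\sqrt{1+\tau^2}<g_*<\|G\|_\rho$. Let $Q>\max\{P,n,\ell^2\}$ be a large integer. Choose $\lambda\in\mathbb C$ with $|\lambda|=\rho$ and $|G(\lambda)|\ge g_*$. The set of such points contains an arc.

- If $\rho<1$, the index $i$ below ranges over $\mathbb Z$. We fix $Q$ in Step 6, and no hidden constant depends on it.
- If $\rho=1$, we take $Q$ to be a fixed large prime and $\lambda$ to be a primitive $Q$th root of unity in that arc. The index $i$ then ranges over $\mathbb Z/Q\mathbb Z$.

Identify $\mathbb R^m$ with $\mathbb C\times\mathbb R^Q$. Let $f_i$ be the standard basis of $\mathbb R^Q$, indexed modulo $Q$. We call the coordinate along $f_i$ *marker $i$*. Define
$$v_i:=(\lambda^i,\ \tau\rho^if_i),\qquad p_i:=\sum_{l\ge1}g_lv_{i-l}.$$
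The complex coordinate of $p_i$ is $G(\lambda)\lambda^i$.

Put $\Lambda=L/2$, and let $\mathcal B_i$ be the open ball with center $p_i$ and radius $\rho^i/\Lambda$. For large $\Lambda$, the complex coordinate shows that these balls have disjoint closures and that $|\xi|\ge|v_i|$ on $\mathcal B_i$.

Let $\delta\in(0,1/2]$, to be chosen in Step 5. Take a smooth $1$-Lipschitz function $h$ that equals $1-\delta$ near $0$ and satisfies
$$0\le h(s)\le(1-\max\{\delta,s\})_+.$$
For example, mollify $(1-\delta-(s-\delta/2)_+)_+$ at radius $\delta/4$. Define
$$\phi(\xi):=h\big(\Lambda\rho^{-i}|\xi-p_i|\big)\,v_i\quad\text{on }\mathcal B_i,$$
and $\phi:=0$ elsewhere. This map lies in the sector and is smooth away from the origin. It is $\sqrt2\Lambda$-Lipschitz on each ball and vanishes on each boundary, so it is $L$-Lipschitz.

**Step 2: The gain is at least $1/\delta$.** Take $u_2=0$. We can prescribe $e_1$ freely through $u_1$. By controllability, we can therefore reach
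$$x[n]=\sum_{l\ge1}A^{l-1}Bv_{n-l}$$
from $x[0]=0$. For $k\ge n$, set $u_1[k]=\delta v_k$. By induction, $y_1[k]=p_k$ and $e_1[k]=v_k$. Since $|p_k|\ge|v_k|=\sqrt{1+\tau^2}\,\rho^k$, letting $T\to\infty$ gives
$$\gamma_\rho(\phi)\ge1/\delta. \tag{8}$$

**Step 3: Visits have predecessors.** From now on, consider an arbitrary unforced trajectory. Call $k\ge0$ a *visit* if $y_1[k]\in\mathcal B_i$ for some $i$. In that case write $I(k)=i$ and $r_k=\rho^i$. At a visit,
$$e_1[k]=(1-s_k)v_{I(k)},\qquad\max\Big\{\delta,\ \frac{\Lambda\,|y_1[k]-p_{I(k)}|}{r_k}\Big\}\le s_k\le1. \tag{9}$$
At all other times, $e_1[k]=0$.

Let $\eta\in(0,1)$ be a small constant. Call a visit $k$ *seeded* if at least one of the following holds:

- (a) $\beta^k|x[0]|\ge\eta r_k$.
- (b) $\rho<1$, and some visit $k'<k$ has $I(k')\le I(k)-Q$ and $\beta^{k-k'}r_{k'}\ge\eta r_k$.

Let $k$ be an unseeded visit with $I(k)=i$. For $1\le j\le P$, let $Z_j$ be the set of lags $l\ge1$ such that $k-l$ is a visit with index $i-j$. These sets are disjoint. Read marker $i-j$ in
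$$y_1[k]=CA^kx[0]+\sum_{l=1}^kg_le_1[k-l],$$
and divide by $\tau\rho^{i-j}$. The absolute values of the contributions are bounded as follows.

- The lags in $Z_j$ contribute at most $\sum_{l\in Z_j}|g_l|$.
- The initial state contributes $O(\eta)$, because (a) fails.
- If $\rho<1$, visits with index at most $i-j-Q$ contribute at most $\eta\sum_l|g_l|\beta^{-l}$, because (b) fails.
- If $\rho<1$, visits with index at least $i-j+Q$ contribute $O(\rho^Q)$.

No other input reaches this marker. The same normalized marker of $p_i$ equals $g_j+O((\beta/\rho)^Q)$, and it differs from that of $y_1[k]$ by $O(1/\Lambda)$.

Fix $\eta$ small enough, and require $Q$ and $\Lambda$ to exceed suitable constants. Then (7) holds. Lemma 6 gives, at every unseeded visit $k$, a permutation $\pi_k$ of $S$ such that
$$k-l\text{ is a visit and }I(k-l)=I(k)-\pi_k(l)\qquad\text{for all }l\in S. \tag{10}$$

**Step 4: The predecessors occur in order.** Fix any visit $k$. Let $\Omega$ consist of $k$ and all integers obtained from it by repeatedly subtracting elements of $S$. Let $k_0$ be the largest member of $\Omega$ that is not an unseeded visit. It exists because $\Omega$ contains negative integers. Either $k_0=k$, or $k_0$ is a visit by (10). In both cases $k_0$ is a seeded visit.

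Write $S=\{l_1<\dots<l_{|S|}\}$. We claim that $\pi_t$ fixes $l_1,\dots,l_i$ whenever $t\in\Omega$ and $t>k_0+i\ell^2$.

Assume the claim for $i-1$, and take such a $t$. At every time in $\Omega\cap[t-\ell^2,t]$, the permutation preserves $\{l_i,\dots,l_{|S|}\}$. We can go from $t$ to $t-l_i\ell$ in two ways.

- Taking $\ell$ steps of length $l_i$ lowers the index by at least $l_i\ell$.
- Taking $l_i$ steps of length $\ell$ lowers the index by at most $l_i\ell$.

The two totals are equal. When $\rho=1$, this is because they are congruent modulo $Q$ and both lie in $[1,\ell^2]$. Hence $\pi_t(l_i)=l_i$, which proves the claim.

It follows that
$$I(t)=I(k)-(k-t)\qquad\text{for }t\in\Omega,\ t>k_0+|S|\ell^2. \tag{11}$$
Along a path in $\Omega$ from $k$ to $k_0$, all but the last $O(1)$ steps therefore lower the index by exactly their length. Thus
$$r_k\lesssim\rho^{k-k_0}r_{k_0}. \tag{12}$$

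**Step 5: Runs of visits are short.** Since $\gcd S=q$, every sufficiently large multiple of $q$ is a sum of elements of $S$. So (11) holds for all $t\equiv k\pmod q$ in an interval $[t_-,t_+]$, possibly empty, with $t_-=k_0+O(1)$ and $t_+=k-O(1)$. In this step, all times belong to that residue class.

Define the polynomials $a(z)=\det(I-zA)$ and $b(z)=a(z)\sum_lg_lz^l$. They have degree at most $n$, and they are coprime by minimality. Their ratio is unchanged when $z$ is multiplied by a $q$th root of unity. Since $a(0)=1$, the same is true of each polynomial, so both involve only powers of $z^q$. The lowest power in $b$ is $z^d$, and $\deg a-\deg b\le d_0$.

For $t\ge n$, the Cayley–Hamilton theorem gives
$$\sum_ia_iy_1[t-i]=\sum_ib_ie_1[t-i].$$
The sequences $p$ and $v$ satisfy the same recurrence. Subtracting, we obtain
$$\sum_ia_i\big(y_1[t-i]-p_{I(t)-i}\big)=-\sum_ib_i\,s_{t-i}\,v_{I(t)-i}\qquad(t_-+n\le t\le t_+).$$
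The terms on the right use distinct markers, since $Q>n$. Reading one marker and using (9) gives, whenever $b_i\ne0$,
$$\mu\,s_{t-i}\le\max\{s_{t-j}:a_j\ne0\}.$$
Here $\mu=\Lambda/\kappa_0$ for a constant $\kappa_0$, and we require $\Lambda$ to be large enough that $\mu\ge2$. Taking $i=d$ and $i=\deg b$, we find that for $t\in[t_-+n,\ t_+-n]$,
$$\mu s_t\le\max_{t-n\le t'\le t+d}s_{t'},\qquad\quad\mu s_t\le\max_{t-d_0\le t'\le t+n}s_{t'}. \tag{13}$$

Set $\delta=\mu^{-J}$, where $J\ge1$ is an integer chosen in Step 6. Suppose that some time $t_0$ satisfies
$$t_-+d_0J+3n\le t_0\le t_+-dJ-3n.$$
Let $t_1$ maximize $s$ on $[t_0-n,t_0+n]$.

If $t_1\ge t_0$, then $t_1$ maximizes $s$ on $[t_1-n,t_1]$. By the first inequality in (13), a maximizer $t_2$ on $(t_1,t_1+d]$ has $s_{t_2}\ge\mu s_{t_1}$. It also maximizes $s$ on $[t_2-n,t_2]$, so the argument can be repeated. After $J+1$ applications we obtain a value of $s$ that is at least $\mu^{J+1}\delta>1$. This contradicts (9).

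If $t_1<t_0$, then $t_1$ maximizes $s$ on $[t_1,t_1+n]$. When $d_0=0$, this already contradicts the second inequality in (13). When $d_0\ge1$, the same iteration runs backward, in steps of length at most $d_0$, and again contradicts (9).

So no such $t_0$ exists, and
$$k-k_0\le\nu J+O(1). \tag{14}$$

**Step 6: Exponential decay.** Put $H(k)=\sigma^{-k}r_k$ at visits. By (12) and (14), every visit $k$ has a seeded visit $k_0\le k$ with
$$H(k)\le E\,H(k_0),\qquad E:=\kappa(\rho/\sigma)^{\nu J}\ge1.$$

If $k_0$ satisfies (a), then $H(k_0)\le|x[0]|/\eta$.

If $k_0$ satisfies (b), define $\theta\in(0,1)$ by $\beta^\theta=\alpha$. For the corresponding visit $k'<k_0$,
$$\frac{r_{k_0}}{r_{k'}}\le\min\Big\{\rho^Q,\ \frac{\beta^{k_0-k'}}{\eta}\Big\}\le\frac{\rho^{(1-\theta)Q}\,\alpha^{k_0-k'}}{\eta}.$$
Since $\alpha\le\sigma$, this gives $H(k_0)\le\eta^{-1}\rho^{(1-\theta)Q}H(k')$. Case (b) occurs only when $\rho<1$. We then choose $Q=O(1+\log E)$ large enough to meet the earlier requirements and to ensure $E\rho^{(1-\theta)Q}\le\eta$. This gives $H(k)\le H(k')$.

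Induction over the visits now yields $H(k)\le E|x[0]|/\eta$. Hence $|e_1[k]|\lesssim E\sigma^k|x[0]|$ at all times. Because $\|A^k\|\lesssim\beta^k$ and $\beta<\alpha\le\sigma$, there is a constant $\kappa_1$ such that
$$|x[k]|\le\kappa_1(\rho/\sigma)^{\nu J}\sigma^k|x[0]|.$$

Let $\kappa_2=\kappa_1(\rho/\alpha)^\nu$. For $c>\kappa_2$, take
$$J=\Big\lceil\frac{\log(c/\kappa_2)}{\nu\varepsilon}\Big\rceil.$$
Then $\phi$ is $(\sigma,c,L)$-admissible. Since $E\lesssim c$, the dimension $m=Q+2$ is $O(\log c)$, and it is $O(1)$ when $\rho=1$. Finally, (8) gives
$$\log\gamma_\rho(\phi)\ge\log\frac1\delta=J\log\frac{L}{2\kappa_0}.$$
For large $K$, this is at least the right side of (4). ∎

### Proof of Corollary 3

Along the forced trajectory of Step 2, for $k\ge n$,
$$V(x[k+1])\le\sigma'V(x[k])+\sqrt2\,|B|\operatorname{Lip}(V)\,\delta\rho^k.$$
Hence
$$\limsup_k\rho^{-k}V(x[k])\le\frac{\sqrt2\,|B|\operatorname{Lip}(V)\,\delta}{\rho-\sigma'}.$$
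On the other hand, $V(x[k])\ge|p_k|/|C|\ge\rho^k/|C|$. Since $1/\delta\ge\Gamma$, the bound follows. ∎

## B Proof of Proposition 4

We may take $y_1=x$. The function $\phi$ is continuous, nondecreasing, $L$-Lipschitz and in the sector. It satisfies
$$\phi\big(\sigma^i(1+a)\big)=\sigma^{i+1}\min\{1+aL/\sigma,\ c\}\qquad(0\le a\le c-1). \tag{15}$$
If $u=0$ and $\sigma^i<|x[0]|\le\sigma^{i-1}$, then monotonicity gives $|x[k]|\le\sigma^{i-1+k}\le c\sigma^k|x[0]|$. So $\phi$ is admissible. Let $\varepsilon=\log(\rho/\sigma)$ be small.

**Upper bound.** Take $N=\lceil\log c/\varepsilon\rceil+1$. Comparison with the unforced trajectory from $x[k]$ gives
$$|x[k+i]|\le c\sigma^i|x[k]|+2\sum_{j=0}^{i-1}L^{i-j}|u[k+j]|.$$
Let $X_j=\rho^{-jN}|x[jN]|$, and let $W_j$ be the weighted norm of $u$ on $[jN,(j+1)N)$. Then
$$X_{j+1}\le e^{-\varepsilon}X_j+2\sqrt N\,(L/\rho)^NW_j.$$
Summing over blocks as in Appendix A gives $\log\gamma_\rho(\phi)\le N\log(L/\rho)+O(\log(1/\varepsilon))$.

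**Lower bound.** Take $N=\lfloor\log c/\varepsilon\rfloor\ge2$ and $\delta=(c-1)(\sigma/L)^N$. Set
$$u_1[0]=1+\delta,\qquad u_1[jN]=\delta\sigma^{j(N-1)}\quad(j\ge1),$$
and let all other inputs vanish. By (15), $x[jN+1]=(1+\delta)\sigma^{j(N-1)}$. Since $\sigma^{N-1}\ge\rho^N$, the weighted input energy diverges, so the contribution of $u_1[0]$ becomes negligible. Taking $T=jN+1\to\infty$ gives $\gamma_\rho(\phi)\ge1/\delta$.

After multiplication by $\varepsilon$, both bounds on $\log\gamma_\rho(\phi)$ tend to $\log c\,\log(L/\sigma)$. ∎

## C Proof of Theorem 5

We use Szemerédi's theorem [14]: for every $\delta>0$ and every integer $\ell$, there is a $W_0$ such that, for all $W\ge W_0$, any subset of $\{0,\dots,W-1\}$ with at least $\delta W$ elements contains an arithmetic progression of length $\ell$.

**Construction.** Write $\mathbb R^3=\mathbb C\times\mathbb R$, and choose:

- a sequence $(\zeta_j)_{j\ge1}$ that is dense in the closed unit disc;
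- a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/2,2]$, with $\chi(1)=1$;
- a smooth, compactly supported $\psi:\mathbb C\to\mathbb C$ with $|\psi(z)|\le|z|$, and with $\psi(z)=z$ for $|z|\le1$.

For numbers $r_j>0$, define
$$\phi_j(z,\theta):=\Big(\zeta_j\,\chi(\theta/r_j)\,jr_j\,\psi\big(z/(jr_j)\big),\ 0\Big).$$
For points at distance $t$, the values of $\phi_j$ differ by at most
$$\kappa j\min\{t,r_j\}\le\frac{\kappa jr_j}{\omega(r_j)}\,\omega(t),$$
where $\kappa$ depends only on $\chi$ and $\psi$. Choose the $r_j$ so small that
$$\kappa jr_j/\omega(r_j)\le2^{-j},\qquad r_{j+1}\le r_j/(5j).$$
The bands $[r_j/2,2r_j]$ are then disjoint, and the supports of the $\phi_j$ accumulate only at the origin. So $\phi:=\sum_j\phi_j$ has the required sector bound, modulus and smoothness.

**Proof of (i).** With $u=0$, the third coordinate $\theta[k]$ of $y_1[k]$ is a free response of the plant. The nonlinearity vanishes unless $\theta[k]$ lies in a band. We show that this happens rarely.

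Sample $\theta$ along an arithmetic progression with step $q$, and let $M_i$ be the largest absolute value among samples $i,\dots,i+n-1$. The samples obey the recurrence given by the characteristic polynomial of $A^q$. There are an integer $h$, independent of $q$, and constants $\kappa_q>0$ such that
$$M_{i+h}\le M_i/8\quad(i\ge0),\qquad M_{n+h}\ge\kappa_qM_n. \tag{16}$$
The first inequality holds because the companion matrices of order $n$ with spectral radius at most $\operatorname{spr}(A)$ form a compact set, on which the powers tend to zero uniformly. The second holds because an $n\times n$ matrix is injective on the range of its $n$th power, which is an invariant subspace.

Fix $\delta>0$, and take $W_0$ from Szemerédi's theorem with $\ell=2n+h$. Choose $j_0$ with $1/j_0<\min_{q\le W_0}\kappa_q$.

Suppose that, in a window of length $W_0$, at least $\delta W_0$ values of $\theta$ lie in bands with $j\ge j_0$. Along the resulting progression, both $M_n$ and $M_{n+h}$ lie in such bands. By the first inequality in (16), $M_{n+h}$ lies in a later band than $M_n$. Thus $M_{n+h}\le M_n/j_0$, which contradicts the second inequality.

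The remaining bands lie in a compact subset of $(0,\infty)$. The first inequality in (16) bounds the length of any progression along which $\theta$ stays in that set. By Szemerédi's theorem again, these bands account for a fraction at most $\delta$ of every sufficiently long window.

Let $W$ be a large multiple of $W_0$. Then, for every initial state, the nonlinearity acts at most $2\delta W$ times in each window of length $W$.

Choose $\beta\in(\operatorname{spr}(A),\sigma)$ and a state norm in which $A$ contracts by the factor $\beta$. By the sector bound, every step multiplies this norm by at most some $R\ge1$. Each window therefore multiplies it by at most $\beta^W(R/\beta)^{2\delta W}$. For small $\delta$, this is at most $\sigma^W$, which proves (i).

**Proof of (ii).** Sufficiency of (2) is the small-gain theorem. For necessity, suppose $|G(\lambda)|\ge1$ for some $\lambda$ with $|\lambda|=\rho$, and put $\zeta=1/G(\lambda)$. By controllability, there is a complex sequence $w$ such that, from the zero state,
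$$w[k]=\zeta\lambda^k\quad\text{and}\quad(Gw)[k]=\lambda^k\qquad\text{for }k\ge n.$$

Fix $T\ge n$, and let $j\to\infty$ along a subsequence with $\zeta_j\to\zeta$. Put $a_j=\sqrt j\,r_j$ and apply
$$u_1=\big(a_j(w-\zeta_jGw),\ 0\big),\qquad u_2=(0,r_j).$$
For large $j$, we have $a_j|(Gw)[k]|\le jr_j$ for all $k\le T$. On this interval, $\phi$ acts on the complex coordinate as multiplication by $\zeta_j$, and $y_1=(a_jGw,0)$.

Now $\|u\|_{\rho,T}/a_j$ tends to $\|w-\zeta Gw\|_{\rho,n-1}$, which does not depend on $T$. Meanwhile $\|y\|_{\rho,T}/a_j\ge\sqrt{T-n+1}$. Since $T$ is arbitrary, $\gamma_\rho(\phi)=\infty$. ∎
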